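\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Nm}{\mathcal{N}_{\mathbf m}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\textit{Step-(#1):}}}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A sharp spectral bound for partial null controllability]{A sharp spectral bound for $L^p$-partial null controllability of fractional systems with compact control operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In their work on fractional differential inclusions, Kumbhakar, Deeksha and Pandey assume that the linear system ${}^CD^\alpha_tq=\A q+\B u+f$, $0<\alpha<1$, can be steered to zero at the final time by an $L^p$ control, for every initial state and every source $f\in L^2$. We determine how small $\B$ can be under this assumption. Let $\A$ generate a bounded $C_0$-semigroup on a Banach space, and let the sources range over $L^r$, where $1/\alpha<p<r\le\infty$. If $\B$ has rank $m$, then $\A$ has compact resolvent and its eigenvalue counting function satisfies
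\[
\limsup_{\lambda\to\infty}\frac{N(\lambda)}{\log^2\lambda}\le\frac{m}{\pi^2\alpha(1-\alpha)}\Big(\frac1p-\frac1r\Big).
\]
For self-adjoint $\A$, the factor $1-\alpha$ improves to $2-\alpha$. Both constants are attained by explicit infinite-dimensional systems. For general compact $\B$ we prove a bound of the same kind. For every rate of decay of the singular values of $\B$, it is optimal up to replacing $\lambda$ by $\lambda^{1+o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

Evolution equations with a fractional time derivative describe processes with memory, and the memory limits what a control can achieve. L\"u and Zuazua \cite{LZ} showed that such systems cannot be controlled to permanent rest. One therefore asks only that the state vanish at the final time. This property is called partial, or terminal, null controllability.

Kumbhakar, Deeksha and Pandey \cite{KDP} study it for the inclusion
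\begin{equation}\label{incl}
{}^CD^\alpha_tq(t)\in\A q(t)+F(t,q(t))+\B u(t),\qquad q(0)\in x_0+g(q).
\end{equation}
Their main theorem assumes that the property holds for the linear system
\begin{equation}\label{lin}
\begin{cases}
{}^CD^\alpha_tq(t)=\A q(t)+\B u(t)+f(t),\quad t\in I=[0,\nu];\\
q(0)=x_0,
\end{cases}
\end{equation}
for every $f\in L^2(I,X)$. Here $0<\alpha<1$, the operator $\A$ generates a bounded $C_0$-semigroup on a Banach space $X$, and $\B$ is a bounded operator from a Banach space $U$ into $X$. We allow a general exponent for the source.

\begin{definition}\label{def}
Let $1/\alpha<p<\infty$ and $1/\alpha<r\le\infty$. The system \eqref{lin} satisfies $(\mathbf U_{p,r})$ if, for all $x_0\in X$ and $f\in L^r(I,X)$, there is $u\in L^p(I,U)$ whose mild solution satisfies $q(\nu)=0$.
\end{definition}

The lower bounds on $p$ and $r$ ensure that $q(\nu)$ is defined. For $\alpha>1/2$, Hypothesis (\textbf{U}) of \cite{KDP} is $(\mathbf U_{p,2})$. It is also necessary for the conclusion of \cite{KDP}, because $F(t,y)=\{f(t)\}$ and $g=\{0\}$ are admissible there. The scope of that conclusion is thus limited by the class of pairs $(\A,\B)$ that satisfy the hypothesis. In \cite{KDP} it is verified for a bounded $\A$, with $\B$ the identity. We ask how much smaller $\B$ can be, and in particular whether finitely many scalar controls can suffice.

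The closest earlier result known to us is due to Chorfi, Et-tahri and Maniar \cite{CEM}. For self-adjoint generators with compact resolvent and $L^\infty$ controls, they give a sufficient condition for the failure of terminal null controllability. They apply it to localized controls for the Laplacian, and they show that the identity control operator does give controllability. For $\alpha=1$, compactness is a classical obstruction to exact controllability \cite{Tr}, and the hypothesis with a source appears in \cite{DM}. Also for $\alpha=1$, Grubi\v si\'c and Kressner \cite{GK} and Opmeer \cite{Op} proved that Gramians of parabolic systems with finitely many inputs have singular values $O(e^{-c\sqrt n})$. The same phenomenon lies behind the order $\log^2\lambda$ below. We are not aware of an earlier sharp spectral bound for \eqref{lin}.

Let $N(\lambda)$ be the number of eigenvalues of $\A$ of modulus at most $\lambda$, counted with algebraic multiplicity. Our results are the following.
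\begin{itemize}
\item[(1)] If $p<r$, $\B$ has rank $m$ and $(\mathbf U_{p,r})$ holds, then $\A$ has compact resolvent and
\begin{equation}\label{main}
\limsup_{\lambda\to\infty}\frac{N(\lambda)}{\log^2\lambda}\le
\frac{m}{\pi\alpha\,(2\pi-\alpha\pi-2\phi)}\Big(\frac1p-\frac1r\Big).
\end{equation}
Here $\phi\in[0,\pi/2]$ is an angle of sectoriality of $-\A$. One may always take $\phi=\pi/2$, and $\phi=0$ if $\A$ is self-adjoint. Neither a basis of eigenvectors nor any geometric property of $X$ or $U$ is assumed (Theorem \ref{upper}).
\item[(2)] For all such $\alpha,p,r,\phi$ and all $m\ge1$, equality in \eqref{main} holds for an explicit diagonal system satisfying $(\mathbf U_{p,r})$ (Theorem \ref{sharp}).
\item[(3)] Both theorems cover compact operators of infinite rank. If $\B$ acts between Hilbert spaces and has singular values $s_j$, the bound reads
\begin{equation}\label{sv}
N(\lambda)\le\frac1{2\pi\delta\theta}\sum_j\log_+^2\big(s_j\lambda^{\theta+\varepsilon}\big)
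\end{equation}
for each $\varepsilon>0$ and all large $\lambda$, with $\theta$ and $\delta$ as in \eqref{par}. For every rate of decay of $s_j$, up to constant factors, there is a system satisfying $(\mathbf U_{p,r})$ for which the reverse inequality holds with $\theta-\varepsilon$ in the exponent.
\item[(4)] If $p\ge r$, $\B$ is compact and $(\mathbf U_{p,r})$ holds, then $\dim X<\infty$ (Proposition \ref{deg}).
\end{itemize}
In particular, for $\alpha>1/2$, there are infinite-dimensional systems satisfying Hypothesis (\textbf{U}) with compact $\B$ exactly when $1/\alpha<p<2$. In that range one scalar control can be enough. The bound is a necessary condition that is optimal over the class of systems considered. It is not a test for an individual pair $(\A,\B)$.

The rest of the paper is arranged as follows.
\begin{itemize}
\item[(1)] Section 2 contains the hypotheses and auxiliary estimates.
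\item[(2)] Section 3 proves the spectral bound.
\item[(3)] Section 4 constructs the extremal systems and their controls.
\item[(4)] Section 5 computes the number of controls needed in a model problem.
\item[(5)] Section 6 is an appendix on Blaschke products.
\end{itemize}

\section{Preliminaries}

All spaces are complex; real systems are treated by complexification. We write $\Sigma_D=\{z\ne0:|\arg z|<D\}$ and use principal branches. The exponent conjugate to $p$ is $p'$. The letter $C$ denotes constants that may change from line to line.

\subsection{Hypotheses}
Besides $(\mathbf U_{p,r})$, we use two hypotheses, in which $0\le\phi\le\pi/2$.
\begin{itemize}
\item[(\textbf{T})] $\A$ generates a $C_0$-semigroup with $\norm{T(t)}\le M$ for $t\ge0$.
\item[$(\mathbf A_\phi)$] For every $\psi<\pi-\phi$, the sector $\Sigma_\psi$ lies in the resolvent set of $\A$, and $z(z-\A)^{-1}$ is bounded on $\Sigma_\psi$.
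\end{itemize}
Hypothesis (\textbf{T}) implies $(\mathbf A_{\pi/2})$. A normal operator with spectrum in $\{|\arg(-z)|\le\phi\}\cup\{0\}$ satisfies both hypotheses. Throughout,
\begin{equation}\label{par}
\sigma=1-\frac1{\alpha r}\in(0,1],\qquad
\theta=\frac1\alpha\Big(\frac1p-\frac1r\Big),\qquad
\delta=\pi-\frac{\alpha\pi}2-\phi\in(0,\pi).
\end{equation}
Note that $\sigma-\theta=1-\frac1{\alpha p}>0$. We measure the size of $\B$ as follows.

\begin{definition}\label{profile}
Let $\mathbf m=(m_\ell)_{\ell\ge0}$ be a nonzero sequence of nonnegative integers. The operator $\B$ \emph{has profile} $\mathbf m$ if there are a constant $C$ and subspaces $V_\ell\subset X$ with $\dim V_\ell\le m_\ell$ such that, for every $u\in U$,
\[
\B u=\sum_{\ell\ge0}v_\ell\quad\text{for some }v_\ell\in V_\ell\text{ with }\norm{v_\ell}\le Ce^{-\ell}\norm u.
\]
For $p<r$ and $\lambda\ge1$ we put
\[
\Nm(\lambda)=\frac{\theta}{2\pi\delta}\sum_{\ell\ge0}m_\ell\Big(\log\lambda-\frac\ell\theta\Big)_+^2 .
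\]
\end{definition}

An operator of rank $m\ge1$ has profile $(m,0,0,\dots)$. Then $\Nm(\lambda)/\log^2\lambda$ is the right side of \eqref{main}. For a compact operator of norm one between Hilbert spaces, we may take $m_\ell=\#\{j:e^{-\ell-1}<s_j\le e^{-\ell}\}$. Every compact operator has a profile: choose finite $e^{-\ell}$-nets for the image of the unit ball, and let $V_\ell$ be spanned by the nets of index at most $\ell$.

\subsection{Solution operators}
Let $\xi_\alpha$ be the Wright probability density on $(0,\infty)$, all of whose moments are finite. As in \cite{KDP}, set
\[
\mathcal S_\alpha(t)=\int_0^\infty\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau,\qquad
\mathcal T_\alpha(t)=\alpha\int_0^\infty\tau\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau .
\]
The mild solution of \eqref{lin} has final value $q(\nu)=\mathcal S_\alpha(\nu)x_0+\mathcal Zf+\mathcal Wu$, where
\[
\mathcal Zf=\int_0^\nu s^{\alpha-1}\mathcal T_\alpha(s)f(\nu-s)\,ds,\qquad \mathcal Wu=\mathcal Z(\B u).
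\]
By H\"older's inequality, $\mathcal Z$ is bounded on $L^r(I,X)$ and $\mathcal W$ is bounded on $L^p(I,U)$. We recall (see \cite{ZJ}) that
\begin{equation}\label{lap}
\int_0^\infty e^{-\zeta t}t^{\alpha-1}\mathcal T_\alpha(t)\,dt=(\zeta^\alpha-\A)^{-1},\qquad\operatorname{Re}\zeta>0 .
\end{equation}

In the scalar case $\A=-\lambda$, with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge1$, we have $\mathcal S_\alpha(t)=E_{\alpha,1}(-\lambda t^\alpha)$, and the kernel $s^{\alpha-1}\mathcal T_\alpha(s)$ equals
\[
k_\lambda(s)=s^{\alpha-1}E_{\alpha,\alpha}(-\lambda s^\alpha).
\]
On each sector $\Sigma_D$ with $D<\pi-\alpha\pi/2$, the Mittag-Leffler functions satisfy $|E_{\alpha,1}(-z)|\le C(1+|z|)^{-1}$ and $|E_{\alpha,\alpha}(-z)|\le C(1+|z|)^{-2}$; see \cite[Theorem 1.4]{Po}. Hence $k_\lambda\in L^{p'}(0,\infty)$ and, uniformly in $\lambda$,
\begin{equation}\label{scalar}
|E_{\alpha,1}(-\lambda\nu^\alpha)|+\norm{k_\lambda}_{L^{r'}(0,\infty)}\le C|\lambda|^{-\sigma},
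\qquad |k_\lambda(s)|\le\frac C{|\lambda s|}.
\end{equation}
The last bound holds for complex $s$ in a fixed sector around $(0,\infty)$.

\begin{lemma}\label{hol}
Assume {\rm(\textbf{T})} and $(\mathbf A_\phi)$, and put $\mathcal E(z)=\mathcal T_\alpha(z^{1/\alpha})$ for $z>0$.
\begin{itemize}
\item[(i)] For $0<D<\delta$, the function $\mathcal E$ extends holomorphically to $\Sigma_D$. There $\mathcal E(z)X\subset D(\A)$ and $\norm{\mathcal E(z)}+|z|\norm{\A\mathcal E(z)}\le C$.
\item[(ii)] For $k\ge1$, $y\in D(\A^k)$ and $z>0$, the distance from $\mathcal E(z)y$ to the span of $y,\A y,\dots,\A^{k-1}y$ is at most $C_kz^k\|\A^ky\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\psi\in(\pi/2,\pi)$ with $\alpha\psi+D<\pi-\phi$. Let $\mathcal H$ be the Hankel contour formed by the rays $\{\arg\zeta=\pm\psi,\ |\zeta|\ge1\}$ and the arc $\{|\zeta|=1,\ |\arg\zeta|\le\psi\}$. Inverting \eqref{lap} and rescaling gives, for $z>0$,
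\[
\mathcal E(z)=\frac1{2\pi i}\int_{\mathcal H}e^\zeta(\zeta^\alpha-z\A)^{-1}\,d\zeta .
\]
For $z\in\Sigma_D$ and $\zeta\in\mathcal H$ we have $|\arg(\zeta^\alpha/z)|\le\alpha\psi+D$. Thus $\|(\zeta^\alpha-z\A)^{-1}\|\le C|\zeta|^{-\alpha}$ and $\|z\A(\zeta^\alpha-z\A)^{-1}\|\le C$, which proves (i).

For (ii), insert the Taylor expansion of $T(z\tau)y$ into the definition of $\mathcal T_\alpha$. Its remainder has norm at most $M(z\tau)^k\|\A^ky\|/k!$.
\end{proof}

\subsection{Partial null controllability}
For $y\in D(\A)$ and $\mu\ge1$, put
\[
\norm y_\mu=\norm y+\mu^{-1}\norm{\A y}.
\]

\begin{lemma}\label{costlem}
Assume {\rm(\textbf{T})}.
\begin{itemize}
\item[(i)] For $y\in D(\A)$ and $\mu\ge1$, there is $f$ with $\mathcal Zf=y$ and $\norm f_{L^r}\le C\mu^\sigma\norm y_\mu$.
\item[(ii)] Under $(\mathbf U_{p,r})$, for every $f\in L^r(I,X)$ there is $u$ with $\mathcal Wu=\mathcal Zf$ and $\norm u_{L^p}\le C\norm f_{L^r}$.
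\end{itemize}
Consequently, under $(\mathbf U_{p,r})$, for all $y\in D(\A)$ and $\mu\ge1$ there is $u$ with
\begin{equation}\label{cost}
\mathcal Wu=y,\qquad\norm u_{L^p}\le C\mu^\sigma\norm y_\mu .
\end{equation}
\end{lemma}

\begin{proof}
The function $f_0(t)=\Gamma(1+\alpha)y-t^\alpha\A y$ has Laplace transform $\Gamma(1+\alpha)\zeta^{-1-\alpha}(\zeta^\alpha-\A)y$. By \eqref{lap}, its convolution with $t^{\alpha-1}\mathcal T_\alpha(t)$ is $t^\alpha y$. Let $h=\nu\mu^{-1/\alpha}$. Define $f(s)=h^{-\alpha}f_0(s-\nu+h)$ on $[\nu-h,\nu]$, and $f=0$ elsewhere. Then $\mathcal Zf=y$ and $\norm f_{L^r}\le Ch^{1/r}\mu\norm y_\mu$, which gives (i).

Under $(\mathbf U_{p,r})$ we have $\operatorname{Im}\mathcal Z\subset\operatorname{Im}\mathcal W$. The induced linear map from $L^r(I,X)$ to $L^p(I,U)/\operatorname{Ker}\mathcal W$ has closed graph, so it is bounded. This gives (ii).
\end{proof}

\section{The spectral bound}

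\begin{theorem}\label{upper}
Let $1/\alpha<p<r\le\infty$. Assume {\rm(\textbf{T})}, $(\mathbf A_\phi)$ and $(\mathbf U_{p,r})$, and let $\B$ have profile $\mathbf m$. Then $\A$ has compact resolvent and, for every $\varepsilon>0$,
\[
N(\lambda)\le\Nm(\lambda^{1+\varepsilon})\qquad\text{for all large }\lambda .
\]
The same bound holds for the dimension of every subspace of $D(\A)$ on which $\norm{\A y}\le\lambda\norm y$. In particular, \eqref{main} and \eqref{sv} hold.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and an integer $k\ge\theta/\varepsilon$. Put $\kappa=(1+\varepsilon)\theta/(2\pi\delta)$, and choose $D\in(0,\delta)$ with $\kappa>\theta/(2\pi D)$. Let $\Lambda$ be a large parameter, on which no constant below depends. Set
\[
J=\Lambda^k(\Lambda-\A)^{-k},\qquad z_*=\Lambda^{-1-\varepsilon},\qquad
\ell_*=(1+2\varepsilon)\theta\log\Lambda .
\]
Then $\norm J\le C$ and $\|\A^kJ\|\le C\Lambda^k$.

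\step{i} We define a finite-dimensional subspace $V$. For $\ell\le\ell_*$, apply Lemma \ref{newman} with $a=\Lambda^\varepsilon e^{-\ell/\theta}\ge z_*$. It gives a finite set $Z_\ell\subset(0,\infty)$ such that
\begin{gather}
\#Z_\ell\le\kappa\big((1+2\varepsilon)\log\Lambda-\ell/\theta+R\big)^2,\notag\\
e^{-\ell}\prod_{\zeta\in Z_\ell}|b_\zeta(z)|\le C\Lambda^{-\varepsilon\theta}z^\theta\qquad(z\ge z_*),\label{small}
\end{gather}
where $b_\zeta$ is the Blaschke factor of $\Sigma_D$. Let $V$ be spanned by the vectors
\[
\mathcal E(\zeta)Jv\quad\text{and}\quad\A^iJv,\qquad\ell\le\ell_*,\ v\in V_\ell,\ \zeta\in Z_\ell,\ 0\le i<k .
\]
For large $\Lambda$ we have $\kappa(x+R)^2+k\le\kappa(x+\varepsilon\log\Lambda)^2$ for all $x\ge0$. Therefore
\begin{equation}\label{dim}
\dim V\le\sum_{\ell\le\ell_*}m_\ell(\#Z_\ell+k)\le(1+\varepsilon)\,\Nm(\Lambda^{1+3\varepsilon}).
\end{equation}
Let $Q:X\to X/V$ be the quotient map. Let $\Phi\in[0,1]$ be the least constant such that
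\begin{equation}\label{Phi}
\norm{Qy}\le\Phi\,\mu^\sigma\norm y_\mu\qquad\text{for all }y\in D(\A),\ \mu\ge1 .
\end{equation}
We shall estimate $\Phi$ in terms of itself, and deduce that $\Phi\le C\Lambda^{-\sigma}$.

\step{ii} We estimate $Q\mathcal E(z)J\B$. Let $v\in X$ and $z\in\Sigma_D$. Lemma \ref{hol}(i) and \eqref{Phi}, with $\mu=\max(1,|z|^{-1})$, give
\[
\norm{Q\mathcal E(z)Jv}\le C\Phi\max(1,|z|^{-\sigma})\norm v .
\]
Hence the holomorphic function $z^\sigma(1+z)^{-\sigma}Q\mathcal E(z)Jv$ is bounded by $C\Phi\norm v$ on $\Sigma_D$. If $v\in V_\ell$ and $\ell\le\ell_*$, it vanishes on $Z_\ell$. The Schwarz lemma \eqref{schwarz} then yields
\[
\norm{Q\mathcal E(z)Jv}\le C\Phi z^{-\sigma}\norm v\prod_{\zeta\in Z_\ell}|b_\zeta(z)|,\qquad0<z\le\nu^\alpha .
\]
Now let $\norm u\le1$, and write $\B u=\sum v_\ell$ as in Definition \ref{profile}. To the terms with $\ell\le\ell_*$ we apply \eqref{small}. The others satisfy
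\[
\sum_{\ell>\ell_*}\norm{v_\ell}\le C\Lambda^{-(1+2\varepsilon)\theta}=C\Lambda^{-\varepsilon\theta}z_*^\theta .
\]
It follows that
\begin{equation}\label{late}
\norm{Q\mathcal E(z)J\B}\le C\Phi\,\Lambda^{-\varepsilon\theta}(\log\Lambda)\,z^{\theta-\sigma},\qquad z_*\le z\le\nu^\alpha .
\end{equation}
For $z\le z_*$, we instead apply Lemma \ref{hol}(ii) to $Jv_\ell$, $\ell\le\ell_*$. This gives
\begin{equation}\label{early}
\norm{Q\mathcal E(z)J\B}\le C(z_*\Lambda)^k+C\Lambda^{-(1+2\varepsilon)\theta}\le C\Lambda^{-\theta},\qquad0<z\le z_* .
\end{equation}

\step{iii} We bound $\Phi$. Since $J$ commutes with $\mathcal E(z)$, the norm of $QJ\mathcal W$ is at most the $L^{p'}(I)$ norm of $s^{\alpha-1}\norm{Q\mathcal E(s^\alpha)J\B}$. Put $s_*=z_*^{1/\alpha}$. We have
\[
\|s^{\alpha-1}\|_{L^{p'}(0,s_*)}=Cz_*^{\sigma-\theta}\le C\Lambda^{\theta-\sigma},\qquad
s^{\alpha-1}s^{\alpha(\theta-\sigma)}=s^{-1/p'} .
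\]
Thus \eqref{late} and \eqref{early} imply
\begin{equation}\label{QJW}
\norm{QJ\mathcal W}\le C\Lambda^{-\sigma}+C\Phi\,\Lambda^{-\varepsilon\theta}\log^2\Lambda .
\end{equation}
Next, $\mathrm{Id}-J$ is the product of $\A(\Lambda-\A)^{-1}$ and a uniformly bounded operator. So, for $y\in D(\A)$ and $\mu\ge1$,
\[
\norm{y-Jy}\le C\min\big(\norm y,\Lambda^{-1}\norm{\A y}\big)\le C(\mu/\Lambda)^\sigma\norm y_\mu .
\]
Write $y=(y-Jy)+J\mathcal Wu$, with $u$ as in \eqref{cost}. By \eqref{QJW} and the minimality of $\Phi$,
\[
\Phi\le C\Lambda^{-\sigma}+C\Phi\,\Lambda^{-\varepsilon\theta}\log^2\Lambda .
\]
For large $\Lambda$ the last term is at most $\Phi/2$, so $\Phi\le C_1\Lambda^{-\sigma}$. With $K_\mu=\{y\in D(\A):\norm y_\mu\le1\}$, this says that
\begin{equation}\label{width}
\operatorname{dist}(y,V)\le C_1(\mu/\Lambda)^\sigma\qquad(y\in K_\mu).
\end{equation}
Taking $\mu=1$ and letting $\Lambda\to\infty$, we see that the bounded set $K_1$ is totally bounded in $X$. Hence $\A$ has compact resolvent.

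\step{iv} We count eigenvalues by comparing volumes, following an idea of Carl and Triebel \cite{CT}. Take $\Lambda=\lambda^{1+\varepsilon}$, with $\lambda$ so large that $\eta=C_1\lambda^{-\varepsilon\sigma}<1$. The ball of radius $2$ in $V$ has an $\eta$-net with at most $(5/\eta)^{2\dim V}$ points. By \eqref{width}, $K_\lambda$ is covered by that many sets of diameter at most $4\eta$.

Let $E\subset D(\A)$ be a subspace of finite dimension $d$. Normalize Lebesgue measure on $E$ so that its unit ball has volume one. Then
\begin{equation}\label{volup}
\operatorname{vol}(K_\lambda\cap E)\le(5/\eta)^{2\dim V}(4\eta)^{2d}.
\end{equation}
Suppose that $E$ is the sum of the root spaces for the eigenvalues of modulus at most $\lambda$. The operator $\lambda(\lambda-\A)^{-1}$ maps the unit ball of $E$ into $(2M+1)(K_\lambda\cap E)$. Its eigenvalues on $E$ have modulus at least $1/2$. Hence
\begin{equation}\label{vollow}
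\operatorname{vol}(K_\lambda\cap E)\ge(4M+2)^{-2d}.
\end{equation}
If instead $\norm{\A y}\le\lambda\norm y$ on $E$, then $K_\lambda$ contains the ball of radius $1/2$ in $E$, and \eqref{vollow} holds again. In both cases \eqref{volup} gives
\[
d\,\log\frac1{(16M+8)\eta}\le\dim V\,\log\frac5\eta .
\]
As $\lambda\to\infty$ we have $\eta\to0$, so $d\le(1+\varepsilon)\dim V$ for large $\lambda$. Finally, $a^2\Nm(\lambda)\le\Nm(\lambda^a)$ for $a\ge1$. Therefore \eqref{dim} gives $d\le\Nm\big(\lambda^{(1+\varepsilon)^2(1+3\varepsilon)}\big)$. Since $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\begin{remark}\label{unforced}
The proof uses $(\mathbf U_{p,r})$ only through \eqref{cost}. For $r=\infty$, that estimate follows from the inclusion $D(\A)\subset\operatorname{Im}\mathcal W$ by the closed graph theorem.

Suppose that $\A\le0$ is self-adjoint. Then $\operatorname{Im}\mathcal S_\alpha(\nu)=D(\A)$, because $E_{\alpha,1}(-x)$ is positive for $x\ge0$ and asymptotic to $1/(\Gamma(1-\alpha)x)$. So for such $\A$, Theorem \ref{upper} holds with $r=\infty$ and $\phi=0$ as soon as the system \emph{without source} is partially null controllable by $L^p$ controls. The constant in \eqref{main} is then $m/(\pi^2\alpha(2-\alpha)p)$, and it is attained by Theorem \ref{sharp}.
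\end{remark}

The remaining exponents are degenerate.

\begin{proposition}\label{deg}
Let $1/\alpha<r\le p<\infty$. If {\rm(\textbf{T})} and $(\mathbf U_{p,r})$ hold and $\B$ is compact, then $\dim X<\infty$.
\end{proposition}

\begin{proof}
Give $Y=\mathcal Z(L^r(I,X))$ the quotient norm. By Lemma \ref{costlem}, $D(\A)$ embeds continuously in $Y$, and each $y$ in the unit ball of $Y$ equals $\mathcal Z(\B u)$ with $\norm u_{L^r}\le C_0$. Choose $v_1,\dots,v_n\in D(\A)$ forming a $1/(2C_0)$-net for the image of the unit ball under $\B$. When $u(s)\neq0$, select the first net point that is this close to $\B u(s)/\norm{u(s)}$. This gives
\[
\B u=\sum_ih_iv_i+e,\qquad\norm{h_i}_{L^r(I)}\le C_0,\quad\norm e_{L^r(I,X)}\le\tfrac12 .
\]
Each map $h\mapsto\mathcal Z(hv_i)$ is compact from $L^r(I)$ into $D(\A)$, since its kernel is a limit of simple functions in $L^{r'}(I,D(\A))$. So the unit ball of $Y$ lies within distance $1/2$ of a compact subset of $Y$. By Riesz's lemma, $\dim Y<\infty$. As $D(\A)\subset Y$ is dense in $X$, the claim follows.
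\end{proof}

\section{Partial null controllability at the spectral bound}

In this section $1/\alpha<p<r\le\infty$, $0\le\phi\le\pi/2$, and
\[
c=(2\pi\delta/\theta)^{1/2}.
\]

\subsection{Idea of the proof}
For a diagonal system, steering to zero is a moment problem for the kernels $k_{\lambda_n}$. We solve it with a biorthogonal family, as Fattorini and Russell \cite{FR} did for exponentials. The link between such problems and Blaschke products is also known for $\alpha=1$; see \cite{JPP}. In the fractional case the relevant domain is a sector of half-angle $\pi-\alpha\pi/2$. Placing the eigenvalues alternately on two rays makes the cost of interpolation in that sector match the bound of Section 3. We work first on $(0,\infty)$, and then pass to $I$ by a compactness--uniqueness argument.

\subsection{Construction of the control}

\begin{proposition}\label{bio}
Let $(t_n)_{n\ge1}$ be positive numbers such that
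\begin{equation}\label{gap}
t_{n+1}-t_n\ge c(\sqrt{n+1}-\sqrt n)\ \text{ for all }n,\qquad t_n\ge c\sqrt n+n^{1/4}\ \text{ for large }n .
\end{equation}
Put $\lambda_n=\exp(t_n+i(-1)^n\phi)$. For every $\nu>0$ there are $w_n\in L^p(0,\nu)$ with
\[
\int_0^\nu k_{\lambda_j}(s)w_n(s)\,ds=\mathbf 1_{\{j=n\}},\qquad\norm{w_n}_{L^p}\le Cn^{-3}|\lambda_n|^\sigma .
\]
\end{proposition}

\begin{proof}
Write $\omega_n=n^{-3}|\lambda_n|^\sigma$.

\step{i} We estimate a Blaschke product from below. Let
\[
D_n=\pi-\frac{\alpha\pi}2\Big(1-\frac1{2n}\Big),\qquad P_n(z)=\prod_{j\ne n}b_{\lambda_j}(z),
\]
where the factors are those of $\Sigma_{D_n}$. Since $\sum|\lambda_j|^{-1/2}<\infty$, the product converges uniformly on bounded subsets of the closed sector, and $|P_n|\le1$. In the notation of Lemma \ref{green}, $-\log|P_n(\lambda_n)|$ is the sum over $j\ne n$ of $G_+(t_j-t_n)$ for even $j-n$, and of $G_-(t_j-t_n)$ for odd $j-n$.

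By \eqref{gap}, $|t_j-t_n|\ge c|j-n|/(\sqrt j+\sqrt n)$. If $j>n+n^{2/3}$, then $j-n\ge j^{2/3}/2$, so $t_j-t_n\ge cj^{1/6}/4$. These terms contribute $O(1)$.

For the other $j$ we have $|t_j-t_n|\ge h|j-n|$, where $h=c/(2\sqrt{n+n^{2/3}})$. By monotonicity and Lemma \ref{green}, they contribute at most
\begin{align*}
2\sum_{l\ge1}\big[G_+(2lh)+G_-((2l-1)h)\big]
&\le\frac1{2h}\int_{\mathbb R}(G_++G_-)\,dx+2G_-(h)\\
&\le\frac{\pi(D_n-\phi)}h+2\log\coth\frac h4 .
\end{align*}
Since $D_n-\phi=\delta+O(1/n)$ and $2\pi\delta/c=\theta c$, this equals $\theta c\sqrt n+O(n^{1/6})$. The second condition in \eqref{gap} now gives
\begin{equation}\label{Pn}
|P_n(\lambda_n)|^{-1}\le C|\lambda_n|^\theta\exp\big(-\theta n^{1/4}+Cn^{1/6}\big)\le Cn^{-4}|\lambda_n|^\theta .
\end{equation}

\step{ii} We construct a biorthogonal family on $(0,\infty)$. Put
\[
F_n(z)=\frac{P_n(z)}{P_n(\lambda_n)}\exp\big(-(\log z-\log\lambda_n)^2\big).
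\]
Then $F_n(\lambda_j)=\mathbf 1_{\{j=n\}}$. By \eqref{Pn}, on the closed sector,
\[
|F_n(z)|\le Cn^{-4}|\lambda_n|^\theta\exp\big(-\log^2|z/\lambda_n|\big).
\]
With the boundary positively oriented, define
\[
v_n(s)=-\frac1{2\pi i}\int_{\partial\Sigma_{D_n}}F_n(z)\exp\big(-s(-z)^{1/\alpha}\big)\,dz,\qquad s\ge0 .
\]
On the contour,
\[
\operatorname{Re}(-z)^{1/\alpha}=|z|^{1/\alpha}\sin\frac\pi{4n}\ge\frac{|z|^{1/\alpha}}{2n}.
\]
So the exponential has $L^p(0,\infty)$ norm at most $2n|z|^{-1/(\alpha p)}$. Minkowski's inequality gives
\[
\norm{v_n}_{L^p(0,\infty)}\le Cn^{-3}|\lambda_n|^{\theta+1-1/(\alpha p)}=C\omega_n .
\]
Since $k_{\lambda_j}\in L^{p'}(0,\infty)$, Fubini's theorem applies. By the scalar case of \eqref{lap} and Cauchy's formula,
\[
\int_0^\infty k_{\lambda_j}v_n\,ds=\frac1{2\pi i}\int_{\partial\Sigma_{D_n}}\frac{F_n(z)}{z-\lambda_j}\,dz=\mathbf 1_{\{j=n\}} .
\]
Moreover, $v_n$ has a bounded derivative, and $v_n(0)=0$ by Cauchy's theorem. Together with $v_n\in L^p$, this shows that
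\begin{equation}\label{hardy}
\int_0^\infty|v_n(s)|\,\frac{ds}s<\infty .
\end{equation}

\step{iii} We pass to the interval $(0,\nu)$. Let $Y$ be the Banach space of sequences with norm $\sum\omega_n|y_n|$. For an interval $E$, put $\mathcal M_Ev=(\int_Ek_{\lambda_n}v\,ds)_{n\ge1}$. The operator $\mathcal Ry=\sum y_nv_n$ is bounded from $Y$ to $L^p(0,\infty)$, and $\mathcal M_{(0,\infty)}\mathcal R=\mathrm{Id}$.

For $a>0$, \eqref{scalar} gives $\norm{k_{\lambda_n}}_{L^{p'}(a,\infty)}\le C_a/|\lambda_n|$. Since $\sum\omega_n/|\lambda_n|<\infty$, the operator $\mathcal M_{(a,\infty)}$ is compact from $L^p$ into $Y$. The subspace
\[
Y_0=Y\cap\mathcal M_{(0,\nu)}\big(L^p(0,\nu)\big)
\]
contains the range of $\mathrm{Id}-\mathcal M_{(\nu,\infty)}\mathcal R$, which is closed and of finite codimension. Hence $Y_0$ is closed in $Y$.

Let $\xi\in Y^*$ vanish on $Y_0$; thus $|\xi_n|\le C\omega_n$. By \eqref{scalar}, the function $H(s)=\sum\xi_nk_{\lambda_n}(s)$ is holomorphic near $(0,\infty)$, and $\sum|\xi_nk_{\lambda_n}(s)|\le C/s$. For $v\in L^p$ supported in $[\nu/2,\nu]$ we have $\mathcal M_{(0,\nu)}v\in Y_0$, and so $\int Hv\,ds=0$. Therefore $H$ vanishes on $(\nu/2,\nu)$, and hence on $(0,\infty)$. By \eqref{hardy} we may integrate term by term, which gives $\xi_n=\int_0^\infty Hv_n\,ds=0$.

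It follows that $Y_0=Y$. The space $\{v\in L^p(0,\nu):\mathcal M_{(0,\nu)}v\in Y\}$ is complete in the graph norm. By the open mapping theorem, each $y\in Y$ has a preimage with $L^p$ norm at most $C\norm y_Y$. Take for $w_n$ such a preimage of the $n$th unit vector.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{sharp}
Let $1/\alpha<p<r\le\infty$ and $0\le\phi\le\pi/2$, and let $\mathbf m$ be any profile. There are separable Hilbert spaces $X$ and $U$, a normal operator $\A$ and a compact operator $\B$ with the following properties.
\begin{itemize}
\item[(i)] $\A$ has compact resolvent and satisfies {\rm(\textbf{T})} and $(\mathbf A_\phi)$. It is self-adjoint if $\phi=0$.
\item[(ii)] The singular values of $\B$ are the numbers $e^{-\ell}$, each repeated $m_\ell$ times.
\item[(iii)] $(\mathbf U_{p,r})$ holds for every $\nu>0$.
\item[(iv)] For every $\varepsilon\in(0,1)$, $N(\lambda)\ge\Nm(\lambda^{1-\varepsilon})$ for all large $\lambda$.
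\end{itemize}
In particular, for $\mathbf m=(m,0,0,\dots)$, equality holds in \eqref{main}.
\end{theorem}

\begin{proof}
Take $t_n=c\sqrt n+n^{1/4}$. Let $\lambda_n$ and $w_n$ be given by Proposition \ref{bio}, and extend $w_n$ by zero beyond $\nu$. Put $a_\ell=\big(e^\ell(1+\ell)^2\big)^{1/\theta}\ge1$.

\step{i} We define the system. Consider the Hilbert sums
\[
U=\bigoplus_{\ell\ge0}\mathbb C^{m_\ell},\qquad X=\bigoplus_{\ell\ge0}\bigoplus_{n\ge1}\mathbb C^{m_\ell},
\]
and the operators
\[
(\A x)_{\ell,n}=-a_\ell\lambda_nx_{\ell,n},\qquad(\B u)_{\ell,n}=\frac{\sqrt6}{\pi n}\,e^{-\ell}u_\ell ,
\]
where $\A$ has its maximal domain. They do not depend on $\nu$. Property (i) is clear, and (ii) follows from $\sum n^{-2}=\pi^2/6$.

\step{ii} We construct the control. Set $w_{\ell,n}(s)=a_\ell w_n(a_\ell^{1/\alpha}s)$, which is supported in $I$. A change of variable gives
\[
\int_0^\nu k_{a_\ell\lambda_j}w_{\ell,n}\,ds=\mathbf 1_{\{j=n\}},\qquad
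\norm{w_{\ell,n}}_{L^p}\le Ca_\ell^{\sigma-\theta}n^{-3}|\lambda_n|^\sigma .
\]
Let $y=\mathcal S_\alpha(\nu)x_0+\mathcal Zf$, where we may assume $\norm{x_0}+\norm f_{L^r}\le1$. By \eqref{scalar} and H\"older's inequality, $|y_{\ell,n}|\le C|a_\ell\lambda_n|^{-\sigma}$. Define
\begin{equation}\label{control}
u_\ell(\nu-s)=-\frac{\pi e^\ell}{\sqrt6}\sum_{n\ge1}n\,w_{\ell,n}(s)\,y_{\ell,n}.
\end{equation}
The $L^p$ norms of the terms, summed over $\ell$ and $n$, total at most
\[
C\sum_{\ell,n}e^\ell a_\ell^{-\theta}n^{-2}=C\sum_{\ell,n}(1+\ell)^{-2}n^{-2}<\infty .
\]
Thus $u\in L^p(I,U)$. Biorthogonality gives $(\mathcal Wu)_{\ell,j}=-y_{\ell,j}$ for all $\ell$ and $j$. Hence $q(\nu)=0$, which proves (iii).

\step{iii} We count the eigenvalues. For each $\ell$ such that $x_\ell=(1-\varepsilon)\log\lambda-\ell/\theta$ is positive, let $n_\ell=\lceil x_\ell^2/c^2\rceil$. Uniformly in these $\ell$, and for $n\le n_\ell$,
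\[
\log|a_\ell\lambda_n|\le\frac\ell\theta+x_\ell+O\big(\sqrt{\log\lambda}\big)\le\log\lambda
\]
once $\lambda$ is large. Therefore $N(\lambda)\ge\sum m_\ell n_\ell\ge\Nm(\lambda^{1-\varepsilon})$, which is (iv).
\end{proof}

\section{Application}

The linear part of the example in \cite[Section 5]{KDP} is multiplication by a bounded function $-a$ on a Lebesgue space, with the identity as control operator. Its resolvent is not compact. For $a\ge0$, Section 3 therefore shows that the identity cannot be replaced by any compact operator.

We consider instead a discrete model with unbounded rates. Let $\beta>0$, $1<\rho<\infty$ and $X=\ell^\rho$. For vectors $d_1,\dots,d_m\in X$, consider
\begin{equation}\label{model}
{}^CD^\alpha_tq_j(t)=-e^{\beta\sqrt j}q_j(t)+\sum_{i=1}^md_{i,j}u_i(t)+f_j(t),\qquad j\ge1 .
\end{equation}
The space $X$ is reflexive and has a monotone Schauder basis, and $U=\mathbb C^m$ is uniformly convex. So the model lies in the framework of \cite{KDP}.

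\begin{proposition}\label{app}
Let $1/\alpha<p<r\le\infty$ and $\nu>0$, and put
\[
m_*=\frac{\pi^2\alpha(2-\alpha)}{\beta^2(1/p-1/r)} .
\]
If $m<m_*$, then \eqref{model} fails $(\mathbf U_{p,r})$ for every choice of $d_1,\dots,d_m$. If $m>m_*$, it satisfies $(\mathbf U_{p,r})$ for a suitable choice.
\end{proposition}

\begin{proof}
Here (\textbf{T}) and $(\mathbf A_0)$ hold, $N(\lambda)\sim\beta^{-2}\log^2\lambda$, and $m_*=c^2/\beta^2$. The first claim follows from \eqref{main}.

Let $m>m_*$, so that $\beta\sqrt m>c$. Each index $j$ can be written uniquely as $j(i,n)=m(n-1)+i$, with $1\le i\le m$ and $n\ge1$. For fixed $i$, the numbers $t_n=\beta\sqrt{j(i,n)}$ satisfy \eqref{gap}, by concavity of the square root. Let $w^{(i)}_n$ be the corresponding functions from Proposition \ref{bio}.

Put $d_{i,j(i,n)}=1/n$, and let all other coordinates of $d_i$ vanish. With $y=\mathcal S_\alpha(\nu)x_0+\mathcal Zf$, define
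\[
u_i(\nu-s)=-\sum_{n\ge1}n\,y_{j(i,n)}\,w^{(i)}_n(s).
\]
By \eqref{scalar}, the $n$th term has $L^p$ norm $O(n^{-2})$. Biorthogonality gives $q(\nu)=0$.
\end{proof}

For example, take $\alpha=3/4$, $p=3/2$, $r=2$ and $\beta=1$. Then $m_*=45\pi^2/8\approx55.5$. Hypothesis (\textbf{U}) of \cite{KDP} can be met with $56$ scalar controls and cannot be met with $55$, whatever the time $\nu$. When $m_*$ is an integer, we do not decide the case $m=m_*$.

\section{Appendix}

Let $0<D<\pi$ and $\gamma=\pi/(2D)>1/2$. The map $z\mapsto z^\gamma$ sends $\Sigma_D$ conformally onto the right half-plane. The Blaschke factor of $\Sigma_D$ at $a\in\Sigma_D$ is
\[
b_a(z)=\frac{1-z^\gamma/a^\gamma}{1+z^\gamma/\overline{a^\gamma}} .
\]
Let $H$ be a bounded holomorphic function from $\Sigma_D$ to a Banach space, vanishing on a finite set $Z$. The Schwarz lemma, applied after composition with linear functionals, gives
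\begin{equation}\label{schwarz}
\norm{H(z)}\le\sup_{\Sigma_D}\norm H\,\prod_{\zeta\in Z}|b_\zeta(z)| .
\end{equation}

\begin{lemma}\label{green}
Let $0\le\phi<D$, and define
\[
G_+(x)=\frac12\log\frac{\cosh\gamma x+\cos2\gamma\phi}{\cosh\gamma x-1},\qquad
G_-(x)=\frac12\log\frac{\cosh\gamma x+1}{\cosh\gamma x-\cos2\gamma\phi}.
\]
Suppose that $a$ and $z$ have arguments in $\{\phi,-\phi\}$. Then $-\log|b_a(z)|$ equals $G_+(\log|z/a|)$ if the arguments are equal, and $G_-(\log|z/a|)$ if they are opposite. The functions $G_\pm$ are even and decreasing in $|x|$, and
\[
0<G_\pm(x)\le\log\coth\frac{|x|}4,\qquad\int_{\mathbb R}(G_++G_-)\,dx=2\pi(D-\phi).
\]
\end{lemma}

\begin{proof}
The formula for $|b_a|$ follows by expanding $|z^\gamma-a^\gamma|^2$ and $|z^\gamma+\overline{a^\gamma}|^2$. The monotonicity and the pointwise bounds are immediate, since $0\le2\gamma\phi<\pi$ and $\gamma>1/2$. For $0\le\tau\le\pi$, put
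\[
L(\tau)=\int_{\mathbb R}\log\big|1-e^{-|x|+i\tau}\big|\,dx=-2\sum_{l\ge1}\frac{\cos l\tau}{l^2}=-\frac{\pi^2}3+\pi\tau-\frac{\tau^2}2 .
\]
We have $|1-e^{-|x|+i\tau}|^2=2e^{-|x|}(\cosh x-\cos\tau)$. With $\tau=2\gamma\phi$, the integral of $G_++G_-$ is therefore
\[
\frac{L(\pi-\tau)-L(0)+L(\pi)-L(\tau)}\gamma=\frac{\pi(\pi-\tau)}\gamma=2\pi(D-\phi).\qedhere
\]
\end{proof}

The last lemma is a form of the classical construction of Newman \cite{Ne} and Ganelius \cite{Ga} in rational approximation. We include a proof because we need the constant.

\begin{lemma}\label{newman}
Let $\theta>0$ and $\kappa>\theta/(2\pi D)$. There are $C,R>0$ with the following property. Whenever $a\ge z_*>0$, there is a finite set $Z\subset(0,\infty)$ such that
\[
\#Z\le\kappa\big(\log(a/z_*)+R\big)^2,\qquad\prod_{\zeta\in Z}|b_\zeta(z)|\le C(z/a)^\theta\quad(z\ge z_*).
\]
\end{lemma}

\begin{proof}
For $\phi=0$, the functions $G_\pm$ coincide with a single function $G$, whose integral is $\pi D$. Choose $R$ so that
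\[
2\kappa\int_{-R}^R\min(G,R)\,dx>\theta .
\]
Put $\tau_j=\sqrt{j/\kappa}$ for $j\ge1$, and let $Z=\{ae^{-\tau_j}:\tau_j\le\log(a/z_*)+R\}$. The bound on $\#Z$ is clear.

As $t\to\infty$, the points $\tau_j$ in $[t-R,t+R]$ have spacing $(1+o(1))/(2\kappa t)$, uniformly in $j$. By convergence of the Riemann sums of the continuous function $\min(G,R)$, there is $t_0>0$ such that
\[
\sum_{|\tau_j-t|\le R}G(t-\tau_j)\ge\theta t\qquad(t\ge t_0).
\]
Let $z=ae^{-t}\ge z_*$. Every index in this sum corresponds to a point of $Z$. So the product is at most $e^{-\theta t}$ when $t\ge t_0$. When $t<t_0$, it is at most $1\le e^{\theta t_0}e^{-\theta t}$.
\end{proof}

\end{document}
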